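# The maximum likelihood estimator of the upper support point in deconvolution with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest support point $\hat\vartheta_n$ of the nonparametric maximum likelihood estimator (MLE) in deconvolution. The noise density is $y^\alpha(1-y)^\beta$ times a smooth positive function on $[0,1]$. The unknown distribution function satisfies $1-F(\vartheta_0-s)\sim cs^\eta$ at its upper support point $\vartheta_0$ and is continuous at $\vartheta_0-1$. For uniform noise, Aarts, Groeneboom & Jongbloed (2007) proved that $\hat\vartheta_n$ is asymptotically equivalent to the largest observation minus one, and they asked whether this is true more generally. We find three types of behavior. If $\beta=0$, the two estimators differ by $O_p(1/n)$ and share a Weibull limit. If $0<\beta<\eta+2\alpha$, they have the same rate $n^{-1/(\eta+\beta+1)}$ but are not equivalent; for $\alpha=0$ this needs a moment condition and a local Hölder condition on $F$. If $\beta>\eta$, the noise density is strictly decreasing and the support of $F$ is a compact interval, then $\hat\vartheta_n$ has the slower rate $n^{-1/(2\beta+1)}$, and its limit is the location of the maximum of a Brownian motion with drift. In the remaining cases we prove consistency only.

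*Keywords:* deconvolution, extreme value index, isotonic estimation, nonparametric maximum likelihood, upper support point

*Running heading:* the MLE of the upper support point

## 1 Introduction

Suppose that we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$. All $X_i$ and $Y_i$ are independent, the $X_i$ have an unknown distribution function $F$, and the $Y_i$ have a known density $k$. The observations then have density $g_Z(z)=\int k(z-x)\,dF(x)$. We estimate $\vartheta_0=F^{-1}(1)<\infty$ by $\hat\vartheta_n=\hat F_n^{-1}(1)$, where $\hat F_n$ is the nonparametric MLE of $F$. Two conditions are in force throughout.

**(K)** $k(y)=y^\alpha(1-y)^\beta\chi(y)1_{[0,1]}(y)$, where $\alpha,\beta\ge0$, $0^0=1$, and $\chi\in C^\infty[0,1]$ is strictly positive.

**(F)** $1-F(\vartheta_0-s)\sim cs^\eta$ as $s\downarrow0$, for some $c,\eta>0$, and $F$ is continuous at $\vartheta_0-1$.

Condition (K) includes the uniform, truncated exponential, truncated normal, Epanechnikov, triweight and bounded beta densities. Put
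$$b=\chi(1),\qquad k_0=k(0),\qquad p=\eta+\beta+1,\qquad c_0=bc\,\frac{\Gamma(\eta+1)\Gamma(\beta+1)}{\Gamma(p+1)}.$$
Then $P(Z_1>\vartheta_0+1-t)\sim c_0t^p$, so the largest observation satisfies
$$(c_0n)^{1/p}\{\vartheta_0-(Z_{(n)}-1)\}\xrightarrow{\mathcal D}\text{Weibull}(p).\tag{1}$$

Goldenshluger & Tsybakov (2004) show that the rate in (1) is minimax over classes of densities with a polynomial lower bound at the endpoint. Their estimator is the shifted sample maximum.

The closest earlier work is Aarts *et al.* (2007). For uniform $k$ they prove that $\hat\vartheta_n-(Z_{(n)}-1)=O_p(n^{-1}\log n)$. Their Theorem 4 concludes that $\hat\vartheta_n$ can replace $Z_{(n)}-1$ in (1), and their Remark 2 asks whether the equivalence extends to other kernels.

Later work on endpoints, such as Leng *et al.* (2019) and Brunel *et al.* (2021), treats other estimators under Gaussian noise. Groeneboom & Jongbloed (2025) study the MLE of the distribution function under uniform noise. We know of no earlier rate of convergence for $\hat\vartheta_n$ under non-uniform bounded noise.

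We characterize the MLE in Section 2 and prove in Section 3 that $\hat\vartheta_n$ is consistent under (K) and (F). In Section 4 we extend the equivalence to all kernels with $\beta=0$, with error $O_p(1/n)$. In Section 5 we show that for $0<\beta<\eta+2\alpha$ the rate $n^{-1/p}$ is retained but the equivalence fails. This requires a mild extra condition on $F$ when $\alpha=0$. In Section 6 we take $\beta>\eta$, a strictly decreasing kernel, and $F$ supported on a compact interval without gaps. Then the rate is lost too, and we derive the limit law of $n^{1/(2\beta+1)}(\hat\vartheta_n-\vartheta_0)$. Section 7 lists what remains open.

Several ideas are borrowed. The first step of the consistency proof follows Jewell (1982) and Groeneboom & Wellner (1992). Testing the optimality conditions against splines with knots at the support points comes from Groeneboom *et al.* (2001) and Balabdaoui & Wellner (2007). Rescaling combined with a Liouville theorem is a standard device in elliptic regularity theory; see Simon (1997). Section 6 uses a local form of Marshall's lemma and the switch relation of Groeneboom (1985). Limits of a similar one-sided type occur for the Grenander estimator in Kulikov & Lopuhaä (2006).

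## 2 Deconvolution model and characterization of the MLE

Since $k$ is upper semicontinuous with compact support, $\sum_i\log\int k(Z_i-x)\,dF(x)$ has a maximizer. By Carathéodory's theorem it has one with finite support (see Lindsay, 1995). We let $\hat F_n$ be any such maximizer.

It is convenient to reflect the problem. Put
$$T_i=\vartheta_0+1-Z_i,\qquad \kappa(v)=k(1-v),\qquad K(v)=\int_0^v\kappa .$$
Let $H$ and $\hat H$ be the distribution functions of $\vartheta_0-X$ under $F$ and $\hat F_n$, and let $\Delta=\hat H-H$. We identify measures with their distribution functions. The $T_i$ have density $g=\kappa*dH$, distribution function $G$ and empirical distribution function $G_n$, and we write $\xi=G_n-G$. The fitted density is $\hat g=\kappa*d\hat H$, with distribution function $\hat G$. The smallest atom of $\hat H$ is
$$\hat s=\vartheta_0-\hat\vartheta_n .$$
At zero, $\kappa(v)\sim bv^\beta$, $H(s)\sim cs^\eta$ and $g(t)\sim pc_0t^{p-1}$. Also $g(1)=g_Z(\vartheta_0)$. By $\kappa'$ we mean the derivative on $(0,1)$, extended by zero. If $\beta>0$, then
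$$\hat g(t)-g(t)=(\kappa'*\Delta)(t)-k_0\Delta(t-1)\quad\text{a.e.}\tag{2}$$

Define the measure $dW=dG_n/\hat g$ and the function $D(s)=\int\kappa(t-s)\,dW(t)$. The following characterization is standard.

**Lemma 1** *We have $D\le1$, with equality at the atoms of $\hat H$. Moreover, $-1\le\hat s\le T_{(1)}$.*

PROOF: The derivative of the log likelihood from $\hat H$ towards a point mass at $s$ is $n\{D(s)-1\}$, so $D\le1$. Equality at the atoms follows from $\int D\,d\hat H=1$. The last statement follows from $D(\hat s)>0$ and $\hat g(T_{(1)})>0$. □

We use one maximal inequality. If $I$ is an interval, $G(I)\le v$ and $nv\ge1$, then for $q\ge2$
$$E\sup_{x,y\in I}|\xi(y)-\xi(x)|^q\le C_q(v/n)^{q/2}.\tag{3}$$
To see this, condition on the binomial number of observations in $I$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality.

Most arguments below are deterministic. We specify an event for each $n$, choose an arbitrary sample from each event, and prove $O$ and $o$ statements along the resulting sequence. Because the sequence is arbitrary, these statements hold uniformly on the events. Constants $C$ do not depend on $n$, and $n$ is taken large. We write $\|\cdot\|$ for the supremum norm and $x_-=\max(-x,0)$.

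## 3 Consistency

Let $\mathcal O=\operatorname{supp}H+(0,1)$. By (F), this open set contains $(0,1]$.

**Theorem 1** *Along every sequence of samples with $\|\xi\|\to0$, and hence almost surely, the following hold.*

1. *$\|\hat g-g\|_1\to0$ and $\hat H\to H$ weakly. If $F$ has a finite absolute moment of some positive order and $\|\xi\|\le n^{-1/3}$, then $\|\hat g-g\|_1=O(n^{-a})$ for some $a>0$.*
2. *$\hat g$ is eventually bounded away from zero on each compact subset of $\mathcal O$, and $\hat g(t_n)\to g(1)>0$ whenever $t_n\to1$.*
3. *On $(-\infty,0]\cup\mathcal O$, $W$ converges vaguely to Lebesgue measure restricted to $[0,\infty)$.*
4. *$\hat\vartheta_n\to\vartheta_0$.*

PROOF: Lemma 1 gives $\int(g/\hat g)\,dG_n=\int D\,dH\le1$. The total variations of $g$ and $\hat g$ are at most that of $\kappa$. So for $0<\epsilon\le1$, integration by parts yields $\int g^2/(\hat g+\epsilon)\le1+C\epsilon^{-2}\|\xi\|$. Hence
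$$\int_0^u\frac{(g-\hat g-\epsilon)^2}{\hat g+\epsilon}\le2\{1-G(u)\}+\epsilon u+C\epsilon^{-2}\|\xi\|.$$
Take $\epsilon=\|\xi\|^{1/4}$ and $u=\epsilon^{-1/2}$. Since $\|\hat g-g\|_1=2\int(g-\hat g)_+$, the Cauchy–Schwarz inequality gives both statements on this norm. It follows that $\hat H$ is tight. Every limit point equals $H$, because the Fourier transform of $\kappa$ has isolated zeros.

Statement 2 follows from the portmanteau theorem, since $H$ has no atom at $0$ or $1$.

On $\mathcal O$, statement 3 follows from $dW=d\xi/\hat g+(g/\hat g)\,dt$. The inequality $D\le1$ bounds $W$ on compact sets, so a vague limit point can differ from the claimed limit only by an atom at zero, of mass $w$ say. Along the corresponding subsequence, $s_n\to s\in(-1,0)$ implies
$$D(s_n)\to1-K(-s)+w\kappa(-s).$$
The limit is at most 1, and $K(v)/\kappa(v)\to0$ as $v\downarrow0$. Thus $w=0$.

The display now also holds for $s=-1$, and it shows that $\hat s$ has no negative limit point. Finally, $\hat s\le T_{(1)}\to0$. □

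## 4 Noise density with a jump at its upper support point

Here $\beta=0$, so $b=k(1)>0$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$.

**Theorem 2** *If $\beta=0$, then $0\le\hat\vartheta_n-(Z_{(n)}-1)=O_p(1/n)$, and*
$$\left(\frac{k(1)\,c\,n}{\eta+1}\right)^{1/(\eta+1)}(\vartheta_0-\hat\vartheta_n)\xrightarrow{\mathcal D}\text{Weibull}(\eta+1).$$
*If $k(0)<k(1)$, then almost surely $\hat\vartheta_n=Z_{(n)}-1$ for all large $n$. If $k(0)>k(1)$, then*
$$n\,g_Z(\vartheta_0)\{\hat\vartheta_n-(Z_{(n)}-1)\}\xrightarrow{\mathcal D}\Gamma_{j^*},\qquad j^*=\operatorname*{argmax}_{j\ge1}\Big\{\Big(1-\frac{k(1)}{k(0)}\Big)\Gamma_j-j\Big\}.$$

PROOF: For $s<T_{(1)}$,
$$D(s)-D(T_{(1)})=\int_s^{T_{(1)}}\!\!\int\kappa'(t-x)\,dW(t)\,dx-k_0W(s+1,T_{(1)}+1].\tag{4}$$
The function $\kappa'$ is continuous on $(0,1)$ and bounded above. By Theorem 1, the inner integral is at most $k_0-b+o(1)$, uniformly for $x$ in any shrinking neighborhood of zero. If $k_0<b$ and $\hat s<T_{(1)}$, then (4) is negative at $\hat s$, which contradicts Lemma 1.

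Now let $k_0\ge b$. Then $\alpha=0$, so $\kappa'$ is bounded and the inner integral equals $k_0-b+o(1)$. Choose constants $r_n\downarrow0$ with $P(\hat s>-r_n)\to1$. Write $s=T_{(1)}-x/\{ng(1)\}$, and let $\Pi_n(x)$ count the observations in $(s+1,T_{(1)}+1]$. With $\rho=1-b/k_0\in[0,1)$, Theorem 1 turns (4) into
$$k_0^{-1}ng(1)\{D(s)-D(T_{(1)})\}=\{\rho+o(1)\}x-\{1+o(1)\}\Pi_n(x),\tag{5}$$
uniformly for $s\ge-r_n$.

Given $T_{(1)}$, the other observations are a sample from $g$ conditioned to exceed $T_{(1)}$, and $g$ is continuous at 1. So $\Pi_n$ converges to the Poisson process. Applying (3) conditionally on dyadic blocks shows that, with probability at least $1-C/u-o(1)$, we have $\Pi_n(x)>(1+\rho)x/2$ for all $x\ge u$ in the range considered. Hence the maximizers of (5) are $O_p(1)$, and (1) gives the Weibull limit.

If $\rho>0$, then (5) is strictly increasing in $x$ between the jumps of the left-continuous process $\Pi_n$. Its maximum is therefore attained at a jump. The locations and values at the successive jumps converge jointly to $\Gamma_j$ and $\rho\Gamma_j-(j-1)$. The latter sequence has an almost surely unique maximum. □

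**Remark 1** For uniform noise $\kappa'=0$, so (4) shows directly that $(\hat s+1,T_{(1)}+1]$ contains no observation. In that case the bound $O_p(1/n)$ does not need continuity of $F$ at $\vartheta_0-1$.

## 5 Noise density vanishing slowly at its upper support point

In this section $0<\beta<\eta+2\alpha$. If $\alpha=0$, we also assume:

**(H)** For some $a>0$, $\int|x|^a\,dF(x)<\infty$ and $F(\vartheta_0-1+r)-F(\vartheta_0-1-r)=O(r^a)$ as $r\downarrow0$.

We rescale at the smallest scale above which $\hat H$ resembles a multiple of $s^\eta$. Lemma 8 in the Appendix will show that this scale cannot be of larger order than $n^{-1/p}$.

Put $\pi_a(x)=x^a1\{x>0\}$, $\Lambda_0=\pi_\eta$ and $\gamma_0=\pi_\beta*d\Lambda_0$. Fix an integer $m>2p+2\alpha+2$. Let $\mathcal A$ be the set of compactly supported finite signed measures that annihilate all polynomials of degree less than $m$.

Call a nondecreasing function $\Lambda$ *$\varepsilon$-regular* at $t>0$ if $\Lambda(t)>0$ and
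$$|\log\{\Lambda(xt)/\Lambda(t)\}-\eta\log x|\le\varepsilon\qquad(1\le x\le2).$$
Regularity at all points of $[t,t']$ implies
$$e^{-\varepsilon}(t'/t)^{\eta-2\varepsilon}\le\Lambda(t')/\Lambda(t)\le e^{\varepsilon}(t'/t)^{\eta+2\varepsilon}.\tag{6}$$

Fix $\ell_n\to0$ with $n\ell_n^p\to\infty$. By (3) on dyadic blocks, there are $\theta_n\to0$ such that, with probability tending to one,
$$\|\xi\|\le n^{-1/3},\qquad \sup_r\frac{|\xi(1+r)-\xi(1)|}{(|r|+\ell_n)^{1/2}}\le\frac{\log n}{\sqrt n},\qquad \sup_{t\ge\theta_n\ell_n}\Big|\frac{G_n(t)}{G(t)}-1\Big|\le\theta_n.\tag{7}$$
We work along a sequence of samples satisfying (7).

Fix a small $\varepsilon>0$. Choose $t_0$ with $|\log\{H(t)/(ct^\eta)\}|<\varepsilon/4$ on $(0,3t_0]$. Let $\tau$ be the supremum of the points of $(0,t_0]$ at which $\hat H$ is not $\varepsilon$-regular, or zero if there are none. Put
$$h=\max(\tau,-\hat s,\ell_n).$$
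Theorem 1 gives $h\to0$, and (6) gives
$$\hat H(r)\le Cr^{\eta-2\varepsilon}\qquad(r\ge h).\tag{8}$$
With $\lambda_n=\hat H(2h)/(ch^\eta)=O(h^{-2\varepsilon})$, define
$$\Lambda_n(x)=\frac{\hat H(hx)}{\hat H(2h)},\quad \gamma_n(x)=\frac{\hat g(hx)}{bh^\beta\hat H(2h)},\quad V_n(x)=\frac{\lambda_nW(hx)}h,\quad \mathcal D_n(x)=\frac{\lambda_n\{D(hx)-1\}}{bh^{\beta+1}}.$$
By (7),
$$\gamma_n(x)\,dV_n(x)=\frac{dG_n(hx)}{bch^p}\to\gamma_0(x)\,dx\quad\text{vaguely.}\tag{9}$$

Using a smooth partition of unity, write $\kappa=\kappa_0+\kappa_1$, with supports in $[0,2/3]$ and $[1/3,1]$ respectively. The next lemma shows that $\kappa_1$ can be ignored.

**Lemma 2** *Let $\varepsilon$ be sufficiently small. If $\sigma_n\in\mathcal A$ have uniformly bounded supports and total variations, then*
$$\int\mathcal D_n\,d\sigma_n=\int\Phi_n\,dV_n+o(1),\qquad \Phi_n(y)=\frac1{bh^\beta}\int\kappa_0(h(y-x))\,d\sigma_n(x).\tag{10}$$

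PROOF: Put $\phi(t)=\int\kappa_1(t-hx)\,d\sigma_n(x)$. It suffices to prove that
$$\int\phi\,dW=\int\frac\phi{\hat g}\,d\xi+\int\phi\,\frac g{\hat g}\,dt\tag{11}$$
is $O(h^{\beta+1+a'})$ for some $a'>0$ that does not depend on $\varepsilon$.

On the support of $\phi$, the function $1/\hat g$ is bounded and has bounded variation. By Taylor's formula, the supremum and the variation of $\phi(1+r)$ on $\{2^jh\le|r|+h\le2^{j+1}h\}$ are $O(h^\alpha2^{j(\alpha-m)})$. Integration by parts, (7) and $h\ge n^{-1/p}$ bound the first term of (11) by
$$Ch^{\alpha+1/2}n^{-1/2}\log n\le Ch^{\beta+1+(\eta+2\alpha-\beta)/2}\log(1/h).$$

For the second term, we first show that
$$(\hat H+H)[1-r,1+r]\le Cr^d\qquad(r\ge h),\tag{12}$$
where $d=0$ if $\alpha>0$, and $d>0$ if $\alpha=0$. Only the case $\alpha=0$ needs proof. The function $\kappa'*\Delta=\kappa(\cdot\wedge1)*d\Delta$ is Hölder continuous of order $\beta\wedge1$, uniformly in $n$. Use (2) to express $\Delta(s+3r)-\Delta(s)$, and average over $s\in(1-2r,1-r)$. This gives
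$$\hat H[1-r,1+r]\le H[1-2r,1+2r]+Cr^{\beta\wedge1}+C\|\hat g-g\|_1/r .$$
By (H), Theorem 1 and monotonicity in $r$, the left side is at most $C(r\vee n^{-a_1})^{a_2}$ for some $a_1,a_2>0$. Since $h\ge n^{-1/p}$, (12) follows.

Because $0<\beta<\eta+2\alpha$, there is a non-integer $\rho$ with
$$(\beta-\alpha)_+<\rho<\min(\alpha+\eta,\ \beta+d).$$
Take $\varepsilon$ so small that $\rho<\alpha+\eta-2\varepsilon$. Apply Lemma 7 of the Appendix to $\kappa_1(1+\cdot)$, using (8), and to $\kappa_0$, using (12). It shows that $\hat g(1+r)$ is a polynomial of degree less than $\rho$ with bounded coefficients, plus $O((|r|+h)^\rho)$. The same holds for $g(1+r)$, and hence for $g/\hat g$ on the support of $\phi$.

The function $\phi$ annihilates polynomials of degree less than $m$. So the second term of (11) is $O(h^{\alpha+\rho+1})$, and $\alpha+\rho>\beta$. □

**Theorem 3** *Let $0<\beta<\eta+2\alpha$, and assume (H) if $\alpha=0$. Then*
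$$\hat\vartheta_n-\vartheta_0=O_p\big(n^{-1/(\eta+\beta+1)}\big).$$
*Moreover, $n^{1/p}\{\hat\vartheta_n-(Z_{(n)}-1)\}$ is positive, and both it and its reciprocal are $O_p(1)$.*

PROOF: Take $\varepsilon<\eta\log2$ small enough for Lemmas 2 and 8. In (10), $\Phi_n-\pi_\beta*d\sigma_n\to0$ locally uniformly, $|\Phi_n(y)|\le C(1+y)^{\beta-m}$ for $y\ge0$, and $\Phi_n(y)=0$ for $y>3/(4h)$. Since $\Lambda_n[-1,2]=1$, the function $\gamma_n$ is bounded away from zero on $[3,3/(4h)]$. By (7) and (9),
$$V_n[3,y]\le Cy^p\qquad(3\le y\le3/(4h)).\tag{13}$$

Regularity provides atoms $x_{n,i}\in(4^i,2\cdot4^i]$ of $\Lambda_n$, for $i=1,\dots,m$. Let $L_{n,i}$ be the associated Lagrange polynomials, and put
$$\sigma_{n,x}=\delta_x-\sum_iL_{n,i}(x)\delta_{x_{n,i}}\in\mathcal A .$$
By Lemma 1, $\int\mathcal D_n\,d\sigma_{n,x}=\mathcal D_n(x)\le0$. For $x=-1$, the corresponding $\Phi_n$ is at least $1/2$ on $[0,3]$. So (10) and (13) give
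$$V_n[0,3]=O(1).\tag{14}$$

By (6), (13) and (14), every subsequence has a further subsequence along which the $x_{n,i}$ converge, and $\Lambda_n\to\Lambda$ and $V_n\to V$ vaguely. The measure $\Lambda$ is carried by $[-1,\infty)$ and is $\varepsilon$-regular at every $x>1$. Since $\beta>0$, we have $\gamma_n\to\gamma=\pi_\beta*d\Lambda$ locally uniformly, and (9) gives $\gamma\,dV=\gamma_0\,dx$.

Applying (10) to $\sigma_{n,x}$ shows that $\mathcal D_n$ converges locally uniformly to a continuous function $\mathcal D\le0$. This function vanishes on $\operatorname{supp}\Lambda$. Another application of (10) gives $\int\mathcal D\,d\sigma=\int(\pi_\beta*d\sigma)\,dV$ for all $\sigma\in\mathcal A$.

Lemma 8 now shows that $\Lambda$ is a positive multiple of $\Lambda_0$ and that $\mathcal D(-1)<0$. By the first fact, $\Lambda_n$ converges locally uniformly, so $\hat H$ is eventually $\varepsilon$-regular on $[h/2,2h]$ and $h\ne\tau$. By the second, eventually $h\ne-\hat s$. Thus $h=\ell_n$ for all large $n$, and
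$$-\ell_n\le\hat s\le T_{(1)}\le\ell_n.$$

Next evaluate the identity in (9) at the atom $T_{(1)}/h$ of $V_n$. By (14),
$$(n\ell_n^p)^{-1}\le C\gamma_n(T_{(1)}/h)\le C\{(T_{(1)}-\hat s)/\ell_n\}^\beta .$$
So with probability tending to one, $|\hat s|\le\ell_n$ and $T_{(1)}-\hat s\ge\ell_n(n\ell_n^p)^{-2/\beta}$. Since $n\ell_n^p$ may tend to infinity arbitrarily slowly, the $O_p$ statements follow. Positivity holds because $\kappa(0)=0$ and $\hat g(T_{(1)})>0$. □

**Remark 2** Under the conditions of Theorem 3, every limit point of the law of $(c_0n)^{1/p}(\vartheta_0-\hat\vartheta_n)$ is strictly stochastically smaller than the Weibull law in (1).

## 6 Noise density vanishing rapidly at its upper support point

In this section $\beta>\eta$, the kernel $k$ is strictly decreasing on $[0,1]$, and $\operatorname{supp}F=[\vartheta_0-L,\vartheta_0]$ with $L<\infty$. Then $\alpha=0$ and $\mathcal O=(0,L+1)$. If $s>T_{(n)}-1$, then $D(s)<D(T_{(n)}-1)$. So all atoms of $\hat H$ are at most $L$, and $\Delta=0$ on $[L,\infty)$.

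We now set $h=n^{-1/(2\beta+1)}$ and $\nu=(\eta+\beta)/2<\beta$, and fix $q\ge2$ with $1/q<\beta-\nu$. Define
$$M(x)=1+\sup_y\frac{|\xi(y)-\xi(x)|}{h^\beta(|y-x|+h)\min\{1,(x\vee y)_++h\}^\nu}.$$
We have $g(t)\le C\min(1,t_+)^{2\nu}$ and $nh^p\to\infty$. For $x\ge0$, (3) shows that the points $y$ on either side of $x$ with $2^jh\le|y-x|+h<2^{j+1}h$ contribute at most $C2^{-j/2}$ to the $L^q$ norm of $M(x)$. For $x<0$, $M(x)\le M(0)$. Hence $\sup_{n,x}EM(x)^q<\infty$. Also $P(\sup G_n/G\ge u)=1/u$ for $u\ge1$ (Daniels, 1945).

It therefore suffices to work along sequences of samples for which
$$M(0),\quad M(1),\quad M(L+1),\quad\int_{-2}^{L+3}M^q,\quad\sup G_n/G,\quad\sqrt n\|\xi\|\quad\text{are bounded.}\tag{15}$$

Let $J(s)=\int_{-\infty}^s\Delta$. Let $\tau$ now denote the smallest number in $[h,\infty)$ such that, with $\delta=\tau^\beta$,
$$|J(y)-J(x)|\le M(x+1)\,\delta\,(|y-x|+\tau)\ \text{ for all }x,y,\qquad \hat G(0)\le\delta^2\tau.\tag{16}$$
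Theorem 1 gives $\tau\to0$. We shall show that $\tau=O(h)$.

Put $t_*=C_1\tau^{(\beta+1)/(\eta+1)}$, with $C_1$ large. Since $\beta>\eta$,
$$t_*=o(\tau),\qquad\delta=o(t_*^\eta),\qquad G_n(t_*)\le Ct_*^p=o(\delta^2\tau).\tag{17}$$
By (16), $t\hat H(t)\ge\int_0^tH-C\delta(t+\tau)$. Thus $\hat H(t)\ge t^\eta/C$ on $[t_*/2,1]$. For $t\le1/2$ we have $\hat g(t)\ge\kappa(t/2)\hat H(t/2)$. Together with Theorem 1, this gives
$$\hat g(t)\ge t^{2\nu}/C\qquad(t_*\le t\le L+\tfrac12).\tag{18}$$

Let $W_*$ be the restriction of $W$ to $[0,t_*]$. Define $dR=dW-dW_*-1_{[0,\infty)}dt$ and $S=G_n-\hat G$. Then $\hat g\,dR=dS$ on $(t_*,\infty)$.

**Lemma 3** *Uniformly in the indicated ranges, and for each fixed $\epsilon>0$,*
$$|R(x,y]|\le CM(x)\,\delta\,(y-x+\tau)\,x^{-\nu}\qquad(\tau\le x<y\le L+\tfrac12),\tag{19}$$
$$R[0,y]=o(y+\tau)\qquad(0\le y\le L+\tfrac12),\tag{20}$$
$$\hat g(z)\,|R(x,y]|\le C_\epsilon(\|J\|+\|\xi\|)\qquad(\epsilon\le x<y\le z).\tag{21}$$

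PROOF: For $0\le x<y\le L+1$, (2) gives
$$S(x,y]=\xi(y)-\xi(x)+k_0\{J(y-1)-J(x-1)\}-\int_0^1\kappa'(v)\{J(y-v)-J(x-v)\}\,dv.$$
The term with $k_0$ vanishes for $y\le1/2$. We have $0\le\kappa'(v)\le Cv^{\beta-1}$. By (16) and Hölder's inequality, the range $v\le2(y+\tau)$ contributes at most $C\delta(y-x+\tau)(y+\tau)^{\beta-1/q}$. The remaining range contributes at most
$$C(y-x)\int_{2\tau}^1v^{\beta-1}\hat H(-v/2)\,dv\le C(y-x)\hat G(0)/\tau\le C(y-x)\delta^2 .$$
Consequently,
$$|S(x,y]|\le CM(x)\,\delta\,(y-x+\tau)(y+\tau)^\nu.\tag{22}$$

The function $\hat g$ has bounded variation and is nondecreasing on $(-\infty,1/2]$. By (18), the supremum and variation of $1/\hat g$ on $[t,2t]\cap[t_*,L+\frac12]$ are $O(t^{-2\nu})$. Integrating $dR=dS/\hat g$ by parts on dyadic blocks proves (19).

Fix $\theta\in(0,1)$. The same argument, using (22) with $x=0$, gives $|R(\theta\tau,y]|\le C_\theta\tau^{\beta-\nu}(y+\tau)$. By (15) and (18), $|R|[0,\theta\tau]\le C\theta\tau$. This proves (20).

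Finally, $e^{-Ct}\hat g(t)$ is nonincreasing for $t\ge L+\frac12$, because $\kappa'\le C\kappa$ on $[\frac12,1)$. So if $\hat g(z)>0$, the supremum and variation of $1/\hat g$ on $[\epsilon,z]$ are at most $C_\epsilon/\hat g(z)$. Since $\|S\|\le\|\xi\|+2k_0\|J\|$, (21) follows. □

**Lemma 4** $\|J\|+\|\xi\|=o(\delta)$.

PROOF: We have $\|\xi\|=O(n^{-1/2})=o(h^\beta)$. For $-1\le x<y\le L+1$, (16) implies
$$|J(y)-J(x)|\le2\delta(y-x+\tau)\inf_{z\in[x,y]}M(z+1)\le2\delta(y-x+\tau)\Big(\frac1{y-x}\int_{x+1}^{y+1}M^q\Big)^{1/q}.$$
Hence $J/\delta$ is bounded and asymptotically equicontinuous. Along a subsequence it converges uniformly. By Riesz's criterion for absolute continuity, the limit is the primitive of a function $u\in L^q$, which vanishes outside $[0,L]$. We must show that $u=0$.

Put $U=\kappa'*u-k_0u(\cdot-1)=(\kappa*u)'$, and $\psi=U/g$ on $(0,L+1)$. By (2), $S/\delta$ converges uniformly to $-\int_0^{\cdot}U$. Integration by parts and Theorem 1 give
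$$\frac{D(s)-1}\delta=\int\frac{\kappa(t-s)}{\hat g(t)}\frac{dS(t)}\delta\to-\int\kappa(t-s)\psi(t)\,dt,$$
locally uniformly on $(0,L)$. The limit is continuous, and the atoms of $\hat H$ become dense in $[0,L]$. So the limit is zero. Differentiating,
$$k_0\psi(s+1)=\int\kappa'(t-s)\psi(t)\,dt\qquad\text{for a.e. }s\in(0,L).\tag{23}$$

On $(0,1)$, Hölder's inequality gives $|\psi(t)|\le Ct^{-\eta-1/q}$. Since $\eta+1/q<\beta$, the integral $\int_0^1\kappa'(t-s)|\psi(t)|\,dt$ is bounded in $s>0$. Thus (23) is a Volterra equation for $\psi$ on $(1,L+1)$, with an integrable convolution kernel and a bounded forcing term. Its solution is bounded.

We may therefore multiply (23) by $u(s)$, integrate, and use Fubini's theorem. The result is $\int U^2/g=\int U\psi=0$. So $\kappa*u=0$, and taking Fourier transforms gives $u=0$. □

We next write the optimality conditions in the form of an isotonic regression. Put
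$$\bar g(s)=\hat g(1+s),\qquad A(s)=\int\kappa(t-s)\,dW_*(t),\qquad N(s)=\int\kappa'(t-s)\,dR(t).$$
On $[-\frac12,L]$, the function $A$ is nonincreasing and vanishes beyond $t_*$, and
$$dD=dA+\kappa(-s)\,ds+k_0\,dR(1+s)-N\,ds .$$
Also $d\bar g=f\,ds-k_0\,d\hat H$, where $f(s)=\int\kappa'(1+s-x)\,d\hat H(x)\ge0$.

Let $B(s)=\exp(-\int_0^sf/\bar g)$, with $0/0=0$. We have $\int f\le k_0$, the function $\bar g$ is bounded away from zero on $[-\frac12,L-\frac12]$, and $f\le C\bar g$ beyond that interval. So $B$ is monotone and bounded away from zero and infinity.

Define $\tilde D=B\bar g\,(D-1)$. Then $\tilde D\le0$, with equality at the atoms of $\hat H$. The function $\bar g$ is left continuous, $D$ is right continuous, and $(D-1)\,d\hat H=0$. The product rule therefore gives $d\tilde D=B\bar g\,dD$. By (2),
$$d\tilde D=B\{k_0^2\Delta\,ds+k_0\,d\xi(1+s)+\bar g\,\kappa(-s)\,ds+\bar g\,dA-dQ\},\tag{24}$$
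where $dQ=\{k_0(\kappa'*\Delta)(1+s)+\bar g(s)N(s)\}\,ds$.

The factors $B$, $1/B$ and $\bar g$ are bounded and have bounded variation. By integration by parts, inserting them changes the increment bounds below only by a constant.

**Lemma 5** *Uniformly for $-\hat s_--\sqrt\tau\le x<y\le L$,*
$$|Q(x,y]|=o(1)\,(x_-+\tau)^\beta(y-x+x_-+\tau).$$

PROOF: Split $\kappa'(v)$ at a fixed small $\epsilon$. The part on $v>\epsilon$ has bounded variation. By integration by parts, (21) and Lemma 4, its contribution to the density of $Q$ is $o(\delta)$.

For the other part we must bound
$$\int_0^\epsilon\kappa'(v)\{J(y+1-v)-J(x+1-v)\}\,dv\quad\text{and}\quad\int_0^\epsilon\kappa'(v)R(x+v,y+v]\,dv .$$
By (16) and Hölder's inequality, the first is at most $C\epsilon^{\beta-1/q}\delta(y-x+\tau)$ in absolute value.

In the second, (19) applies whenever $x\ge\tau$ or $v>2(x_-+\tau)$, and then $x+v\ge v/2$. This range contributes at most $C\epsilon^{\beta-\nu-1/q}\delta(y-x+\tau)$. By (20), the remaining range contributes $o(1)(x_-+\tau)^\beta(y-x+x_-+\tau)$. Let $n\to\infty$ and then $\epsilon\to0$. □

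**Lemma 6** $\tau=O(h)$.

PROOF: Suppose that $\tau/h\to\infty$ along a subsequence. Then
$$|\xi(1+y)-\xi(1+x)|=o(1)M(x+1)\,\delta\,(|y-x|+\tau)\tag{25}$$
uniformly. We show that both inequalities in (16) hold with an additional factor $o(1)$. They then hold with $\tau/2$ in place of $\tau$, which contradicts minimality.

*The second inequality.* Fix $\theta\in(0,1)$, and let $s\le-\theta\tau$ be an atom of $\hat H$. Integrate (24) from $s$ to $0$. Since $\Delta\ge0$ there, Lemma 5 and (25) give
$$0\ge\tilde D(0)-\tilde D(s)\ge\{C^{-1}-o(1)\}|s|^{\beta+1}-CA(s).$$
These atoms therefore contribute at most $C\int A\,d\hat H=CG_n(t_*)=o(\delta^2\tau)$ to $\hat G(0)=\int K(s_-)\,d\hat H(s)$. The atoms in $(-\theta\tau,0)$ contribute at most
$$C(\theta\tau)^\beta\{J(0)-J(-\tau)\}\le C\theta^\beta\delta^2\tau.$$
Hence $\hat G(0)=o(\delta^2\tau)$. We can now let $\theta\to0$ so slowly that $l=-\theta\tau$ satisfies $\hat H(l)\le\hat G(0)/K(\theta\tau)=o(\delta)$.

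*The term $A$.* There is an atom $a\in(\tau,3\tau)$. Otherwise $\int_\tau^{2\tau}\Delta-\int_{2\tau}^{3\tau}\Delta$ would have exact order $\tau^{\eta+1}$, contrary to (16). Integrating (24) from $-\tau$ to $a$ gives $0\le C\delta\tau-A(-\tau)/C$. Thus $W[0,t_*]=O(\tau)$, and
$$A(l)\le C\tau(\theta\tau+t_*)^\beta=o(\delta\tau).$$

*The first inequality.* On $[l,L]$ we can now write (24) as $d\tilde D=k_0^2B\Delta\,ds+dP$, where
$$|P(y)-P(x)|\le\lambda_x(|y-x|+\tau),\qquad\Delta(l)\le\lambda_x,\qquad\lambda_x=\epsilon_nM(x+1)\delta,$$
for some $\epsilon_n\to0$. Take an interval $[s,s']\subset[l,L]$ with $x$ as one endpoint, and a constant $C_0\ge1$ with $k_0^2BC_0\ge1$. Note that $\Delta$ is nonincreasing between consecutive atoms of $\hat H$.

Suppose that $z\in[s,s']$ and $\Delta(z)>C_0\lambda_x$. There is a last atom $a$ in $(l,z]$, and $\Delta>C_0\lambda_x$ on $[a,z]$. From $\tilde D(s')\le\tilde D(a)$ we get
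$$\int_z^{s'}k_0^2B\Delta\le|P(s')-P(a)|-\lambda_x(z-a)\le2\lambda_x(s'-s+\tau).$$
Let $z$ decrease to the infimum of such points. This gives $\int_s^{s'}B\Delta\le C\lambda_x(s'-s+\tau)$, a bound that is trivial if there are no such points.

Suppose instead that $\Delta(z)<-C_0\lambda_x$. There is a first atom $a>z$, since $\Delta\ge0$ from the last atom onwards, and $\Delta<-C_0\lambda_x$ on $[z,a)$. From $\tilde D(s)\le\tilde D(a)$ we get $\int_s^zk_0^2B\Delta\ge-2\lambda_x(s'-s+\tau)$. Letting $z$ increase to the supremum of such points gives the matching lower bound.

Removing $B$, we obtain $|J(y)-J(x)|\le C\lambda_x(|y-x|+\tau)$ for $x,y\in[l,L]$. Outside this interval $\Delta=o(\delta)$. Using the bound at $x=0$ and $x=L$, where $M(x+1)=O(1)$, we extend it to all $x$ and $y$. □

Let $\mathbb B$ be a standard Brownian motion on $[0,\infty)$.

**Theorem 4** *Let $\beta>\eta$, let $k$ be strictly decreasing on $[0,1]$, and let the support of $F$ be a compact interval. Then*
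$$\left(\frac{b^2g_Z(\vartheta_0)\,n}{(\beta+1)^2k(0)^2}\right)^{1/(2\beta+1)}(\hat\vartheta_n-\vartheta_0)\xrightarrow{\mathcal D}\operatorname*{argmax}_{x\ge0}\{\mathbb B(x)-x^{\beta+1}\}.$$
*The limit is almost surely positive.*

PROOF: Along sequences satisfying (15), Lemma 6 and (17) give $G_n(t_*)=o(1/n)$. So eventually $W_*=0$ and $A=0$. Define
$$\Psi(s)=\tilde D(s)-\tilde D(0)-k_0^2\int_0^sB\hat H .$$
The point $\hat s$ maximizes $\tilde D$ and minimizes the integral, so it maximizes $\Psi$. By (24),
$$d\Psi=B\{k_0\,d\xi(1+s)+\bar g\,\kappa(-s)\,ds-k_0^2H\,ds-dQ\}.$$

If $\hat s<0$, Lemmas 5 and 6 give
$$0\le\Psi(\hat s)\le Ch^\beta(|\hat s|+h)-|\hat s|^{\beta+1}/C .$$
Hence $\hat s_-=O_p(h)$. Also $\hat s_+\le T_{(1)}=o_p(h)$, because $p<2\beta+1$.

On shrinking neighborhoods of zero, $\bar g\to g(1)$ uniformly. There also $B\to1$, because $|\int_0^sf|\le C|s|^{\beta\wedge1}$. Since $(h/n)^{1/2}=h^{\beta+1}$, the local empirical process $h^{-\beta-1}\{\xi(1+hx)-\xi(1)\}$ converges to $g(1)^{1/2}$ times a two-sided Brownian motion. By Lemma 5, therefore,
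$$h^{-\beta-1}\Psi(-hx)\xrightarrow{\mathcal D}k_0\,g(1)^{1/2}\,\mathbb B(x)-\frac{b\,g(1)}{\beta+1}x^{\beta+1}\tag{26}$$
uniformly on compact subsets of $[0,\infty)$. For the same reasons, and because $H\ge0$, we have $\sup_{[0,T_{(1)}]}\Psi=o_p(h^{\beta+1})$.

Thus $\hat s_-/h$ is tight and maximizes the left side of (26) up to $o_p(1)$. The right side is continuous and tends to $-\infty$. Its maximizer is almost surely unique, since it is a Gaussian process with nondegenerate increments (Kim & Pollard, 1990, Lemma 2.6). Hence $\hat s_-/h$, and with it $-\hat s/h$, converges in distribution to that maximizer. Brownian scaling gives the stated constant, and the law of the iterated logarithm at zero gives positivity. □

Call $\hat\vartheta_n$ and $Z_{(n)}-1$ *equivalent* if their difference is $o_p(n^{-1/p})$. Theorems 2, 3 and 4 combine as follows.

**Corollary 1** *Assume (K) and (F).*

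1. *If $\beta\le2\alpha$, as is the case for every symmetric kernel, then $\hat\vartheta_n-\vartheta_0=O_p(n^{-1/p})$.*
2. *If $k$ is strictly decreasing on $[0,1]$, $F$ is Hölder continuous with a compact interval as its support, and $\beta\ne\eta$, then*
$$\hat\vartheta_n-\vartheta_0=O_p\big(n^{-1/(\beta+1+\max(\beta,\eta))}\big).$$

*In both cases the two estimators are equivalent if and only if $k(1)>0$.*

## 7 Discussion

Two groups of observations compete in determining $\hat\vartheta_n$. The largest observations act at the scale $n^{-1/p}$. If $k$ jumps at zero, the observations near $\vartheta_0$ act at the scale $n^{-1/(2\beta+1)}$. In the setting of Theorem 4 the second scale is the larger one, and the MLE overestimates $\vartheta_0$ with probability tending to one. For uniform $F$ and $k(y)=3(1-y)^2$, its error is of order $n^{-1/5}$, whereas that of $Z_{(n)}-1$ is of order $n^{-1/4}$. The kernel $30y^2(1-y)^2$ vanishes to the same order at 1, and there the MLE does attain $n^{-1/4}$.

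Our results are for fixed $F$, and we claim no uniformity over classes of distributions. Theorem 3 does not identify a limit law. We have proved only consistency in the boundary case $\beta=\eta+2\alpha$, and for $\beta>\eta+2\alpha$ outside the setting of Theorem 4.

## Appendix

**Lemma 7** *Let $a,d\ge0$ and $0<h\le1$, and let $\rho\in(0,a+d)$ be a non-integer. Let $f$ have compact support and be smooth away from zero, with $|f(x)|\le C|x|^a$ everywhere and $|f^{(i)}(x)|\le C_i|x|^{a-i}$ for $x\ne0$. Let $\mu$ be a probability measure with $\mu[-r,r]\le Cr^d$ for $r\ge h$. Then there is a polynomial $P$ of degree less than $\rho$ such that*
$$|(f*d\mu)(r)-P(r)|\le C'(|r|+h)^\rho\qquad(|r|\le1).$$
*The constant $C'$ and the coefficients of $P$ are bounded uniformly in $h$ and $\mu$.*

PROOF: For $j\ge1$ put $y_j=2^jh$, and let $\mu_j$ be the restriction of $\mu$ to $\{y_j/2<|x|\le y_j\}$. Only bounded $y_j$ matter. Let $P_j$ be the Taylor polynomial of $f*d\mu_j$ at zero of degree $\lfloor\rho\rfloor$. Its $i$-th coefficient is $O(y_j^{a+d-i})$, so $P=\sum_jP_j$ has bounded coefficients.

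If $y_j>4|r|$, the Taylor remainder is $O(|r|^\rho y_j^{a+d-\rho})$, and these terms sum to $O(|r|^\rho)$. The other pieces of $\mu$, including the one on $[-h,h]$, together contribute $O((|r|+h)^{a+d})$ to both $(f*d\mu)(r)$ and $P(r)$. □

The last lemma uses the notation $\pi_a$, $\Lambda_0$, $\gamma_0$, $m$ and $\mathcal A$ of Section 5.

**Lemma 8** *Let $\beta,\eta>0$. The following holds for all sufficiently small $\varepsilon>0$. Suppose that*

1. *$\Lambda$ is a locally finite measure on $[-1,\infty)$ that is $\varepsilon$-regular at every $x>1$, and $\gamma=\pi_\beta*d\Lambda$;*
2. *$V$ is a locally finite measure on $[0,\infty)$ with $\gamma\,dV=\gamma_0\,dx$;*
3. *$\mathcal D\le0$ is continuous, vanishes on $\operatorname{supp}\Lambda$, and satisfies $\int\mathcal D\,d\sigma=\int(\pi_\beta*d\sigma)\,dV$ for all $\sigma\in\mathcal A$.*

*Then $\Lambda$ is a positive multiple of $\Lambda_0$, and $\mathcal D<0$ on $(-\infty,0)$.*

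PROOF: For $\sigma\in\mathcal A$, the function $\pi_\beta*d\sigma$ is $O(x^{\beta-m})$ at infinity. Its integral is zero, because $(\pi_{\beta+1}*d\sigma)(x)\to0$. By condition 2 and monotonicity, $\gamma>0$ on $(0,\infty)$. Put $w=V\{0\}$. Let $\varrho=1-\gamma_0/\gamma$ on $(0,\infty)$, and $\varrho=1$ elsewhere. Then $w\gamma(0)=0$ and
$$\int\mathcal D\,d\sigma=w\,(\pi_\beta*d\sigma)(0)-\int(\pi_\beta*d\sigma)\,\varrho\,dx\qquad(\sigma\in\mathcal A).\tag{27}$$
Conditions 2 and 3 are preserved if $\Lambda$ is dilated and multiplied by a constant, with $V$ and $\mathcal D$ rescaled accordingly. Fix $\theta\in[0,1)$ such that $N=\beta+\theta+1$ is an integer. Then $\pi_\theta*\pi_\beta$ is a positive multiple of $\pi_N$.

*Step 1: normalization.* Define the continuous nondecreasing function
$$E(T)=\min_a\int_{-\infty}^T(\sqrt\gamma-a\sqrt{\gamma_0})^2.$$
We claim that $E\equiv0$ if $\varepsilon$ is small. Otherwise there are counterexamples with $\varepsilon=1/j$ for all $j\ge5$. By (6), $E(T)=O(T^{p+2\varepsilon})$. So $T^{-p-1/2}E(T)$ attains a positive maximum over $T\ge j$.

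Dilate so that the maximizer becomes $T=1$, and multiply $\Lambda$ by a constant so that the minimizing $a$ at $T=1$ equals 1. Give the resulting objects the index $j$. The measure $\Lambda_j$ is carried by $[-1/j,\infty)$ and is $(1/j)$-regular on $(1/j,\infty)$. Hence $\Lambda_j/\Lambda_j(1)\to\Lambda_0$ locally uniformly, and the normalization forces $\Lambda_j(1)\to1$. So $\gamma_j\to\gamma_0$ locally uniformly.

With $e_j=E_j(1)^{1/2}>0$, put
$$v_j=\frac{\sqrt{\gamma_j}-\sqrt{\gamma_0}}{e_j},\qquad u_j=\frac{\gamma_j-\gamma_0}{e_j},\qquad r_j=\frac{\varrho_j}{e_j}.$$
Then
$$u_jr_j\ge v_j^2,\qquad\int_{-\infty}^1v_j^2=1,\qquad\int_0^1v_j\sqrt{\gamma_0}=0.\tag{28}$$

For $x\ge1$, the distance in $L^2(-\infty,x)$ from $v_j$ to the multiples of $\sqrt{\gamma_0}$ is at most $x^{p/2+1/4}$. The optimal coefficient is zero at $x=1$, and it changes by at most $Cx^{1/4}$ when $x$ is doubled. Also $\gamma_j\ge\gamma_j(1)$ on $[1,\infty)$. It follows that
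$$\|v_j\|_{L^2(-\infty,x)}\le Cx^{p/2+1/4},\qquad\|r_j\|_{L^2(1,x)}\le Cx^p\qquad(x\ge1).\tag{29}$$
Along a subsequence, $v_j\to v$ weakly in $L^2_{\rm loc}(\mathbb R)$, with $v=0$ on $(-\infty,0)$. Then $u_j\to2v\sqrt{\gamma_0}$ weakly in $L^2_{\rm loc}(\mathbb R)$, and $r_j\to r=2v/\sqrt{\gamma_0}$ weakly in $L^2_{\rm loc}(0,\infty)$.

*Step 2: the weak limit is zero.* Let $\phi\in C_c^\infty(0,\infty)$. The supports of the $\Lambda_j$ become dense in $(0,\infty)$. Move the mass of $\phi^{(m)}dx$ to nearest support points, and correct the moments at $m$ separated support points. This gives measures in $\mathcal A$, carried by $\operatorname{supp}\Lambda_j$ and by a fixed compact subset of $(0,\infty)$. They have bounded total variation and converge weakly to $\phi^{(m)}dx$.

Insert these measures in (27), divide by $e_j$, and pass to the limit using (29). The result is $\int(\pi_\beta*\phi^{(m)})\,r=0$. Applied to translates of $\phi$, it gives
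$$\int(\pi_\beta*\phi^{(m)})(x-s)\,r(x)\,dx=0\qquad(s\ge0).$$
Integrate this against $(\pi_\theta*\psi^{(m)})(s)$, where $\psi\in C_c^\infty(0,\infty)$. The double integral converges absolutely by (29) and the choice of $m$. We obtain
$$\int(\phi*\psi)^{(2m-N-1)}\,r=0.$$
So $r$ is a polynomial on $(0,\infty)$. The first bound in (29) forces it to be constant, and the orthogonality in (28) forces the constant to be zero. Thus $u_j\to0$ weakly in $L^2_{\rm loc}(\mathbb R)$.

*Step 3: contradiction.* Put $\nu_j=(\Lambda_j-\Lambda_0)/e_j$, so that $u_j=\pi_\beta*d\nu_j$. If $f(s)=\int_{-1}^3\pi_\beta(x-s)\tilde f(x)\,dx$ for $s\ge-1$, with $\tilde f$ bounded, then
$$\int f\,d\nu_j=\int_{-1}^3\tilde fu_j\to0,\qquad\Big|\int f\,d\nu_j\Big|\le C\|\tilde f\|.\tag{30}$$
This applies to $f=\pi_{\beta+i}(t-\cdot)$ for integers $i\ge1$ and $t\le3$. By Taylor's formula it also applies to every $f\in C^m[-1,\infty)$ that vanishes on $[3,\infty)$. In that case $\tilde f(x)$ is a constant times $\int\pi_\theta(y-x)f^{(N+1)}(y)\,dy$, so $\|\tilde f\|\le C\|f\|_{C^m}$.

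Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$. Choose $m$ points of $\operatorname{supp}\Lambda_j$ that converge to distinct points of $(1,2)$. Let $\mu_j$ be the signed measure on these points for which $d\sigma_j=\zeta\,d\nu_j-d\mu_j$ belongs to $\mathcal A$. By (30), the total variation of $\mu_j$ tends to zero.

Write $\pi_\beta*d\sigma_j=\zeta u_j+q_j$. Then $q_j=0$ on $(-\infty,1]$. We claim that
$$q_j(t)\to0,\qquad|q_j(t)|\le Ct^{\beta-m}\qquad(t\ge1).\tag{31}$$
For $t\le3$, use
$$q_j(t)=\int\pi_\beta(t-s)\{\zeta(s)-\zeta(t)\}\,d\nu_j(s)-(\pi_\beta*d\mu_j)(t).$$
Expand $\zeta$ at $t$. The integrand becomes a combination of the functions $\pi_{\beta+i}(t-s)$, $1\le i\le m$, with bounded coefficients, plus a function that is bounded in $C^m$ and vanishes for $s\ge t$. So (30) applies.

For $t>3$, $q_j(t)=\int(t-s)^\beta\,d\sigma_j(s)$. We may subtract from the integrand its Taylor polynomial of degree $m-1$ at $s=0$. The remainder has norm $O(t^{\beta-m})$ in $C^m[-1,2]$, and (30) applies again. This proves (31).

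Since $\mathcal D_j\le0$ vanishes on $\operatorname{supp}\Lambda_j$,
$$\int\mathcal D_j\,d\sigma_j=-e_j^{-1}\int\zeta\mathcal D_j\,d\Lambda_0\ge0.$$
Also $w_j(\pi_\beta*d\sigma_j)(0)=w_j\gamma_j(0)/e_j=0$. So (27) and (28) give
$$1\le\int\zeta u_jr_j\le-\int_1^\infty q_jr_j .$$
By (29), (31) and the Cauchy–Schwarz inequality on dyadic blocks, the right side tends to zero. This contradiction proves that $E\equiv0$.

*Step 4: conclusion.* We now know that $\gamma$ is a positive multiple of $\gamma_0$, and we may normalize so that $\gamma=\gamma_0$. Convolving with $\pi_\theta$ and differentiating gives $\Lambda=\Lambda_0$. So $\mathcal D$ and $\varrho$ vanish on $(0,\infty)$.

For $s<0$, apply (27) to a measure in $\mathcal A$ consisting of $\delta_s$ and $m$ point masses in $(1,2)$. This gives
$$\mathcal D(s)=w|s|^\beta-\frac{|s|^{\beta+1}}{\beta+1}.$$
Since $\mathcal D\le0$ near zero, $w=0$. Hence $\mathcal D(s)<0$. □
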